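# Finite-sample Wilks theorems for the entropy model of the correspondence matrix with arbitrary costs

Claude

*Autonomous unpublished manuscript*

The correspondence matrix of a city with $n$ districts is assumed to follow the entropy (gravity) model and is estimated by maximum likelihood from $N$ independent respondents. We prove that, with probability $1-\sigma$, the Kullback–Leibler error is $O((n+\ln\sigma^{-1})/N)$. The constant is absolute: it does not depend on the costs, on the sizes of the districts, or on whether the cost parameter is estimated. More generally, consider a correctly specified finite log-linear model with one real statistic and an $m$-dimensional integer statistic of $\ell_1$-norm at most $k$. Its log-likelihood ratio is $O(m\ln(k+1)+\ln\sigma^{-1})$ at every sample size. For $k\le m$ the factor $\ln(k+1)$ is necessary even for 0/1 statistics. For the entropy model we also prove Fisher and Wilks expansions whose mean remainder is controlled by the spectrum of the information matrix alone.

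## 1. Introduction

How many residents must be interviewed to recover the correspondence (origin–destination) matrix of a city? Gasnikov, Gasnikova, Mendel and Chepurchenko [1, Remark 4] attribute this question to the Moscow Department of Transport. They answer it for the raw frequencies in the Euclidean norm. That norm says little when $n$ is large, since an evenly spread matrix is within $O(1/n)$ of zero. In the $\ell_1$-norm, which counts misallocated trips, the raw frequencies can need of order $n^2/\varepsilon^2$ respondents for accuracy $\varepsilon$.

The same remark points to a better method: fit the $2n$ potentials of Wilson's entropy model [2], and possibly the cost parameter $\beta$, by maximum likelihood [3]. For its justification the remark refers to the nonasymptotic theory of [4]. That theory needs the likelihood to be nearly quadratic. In a city, however, the weights $\exp(-\beta T_{ij})$ span many orders of magnitude, some districts give no respondents, and the fitted potentials may be infinite. We show that the method needs no assumption excluding these effects.

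The object of study is the log-likelihood ratio $\Lambda$, which equals $N$ times the Kullback–Leibler error of the fit. In a fixed model $2\Lambda$ has a $\chi^2$ limit, by Wilks's theorem [5]. Section 2 bounds $\Lambda$ for log-linear models with integer statistics, uniformly in $N$, in the base weights and in the true parameters (Theorem 1). This gives the optimal order of the survey size for every cost matrix. Section 3 shows that the bound has the right order. In particular, with $m$ binary statistics the worst case is $m\ln m$, and not the $m$ that Wilks's theorem suggests (Theorem 2). Section 4 returns to the entropy model and recovers the $\chi^2$ approximation in growing dimension under a single spectral condition (Theorem 3).

Bounds that are uniform in the parameters and free of $\ln N$ are known for the saturated multinomial model [6, 7]. For the entropy model with known $\beta$, counting the possible margins gives $\Lambda=O(n\ln(2+N/n))$. For logistic regression with $m\ge3$ arbitrary real covariates, the worst case is of order $m\ln(\mathrm eN/m)$ [8], and so grows with $N$. The growing-dimension results [4, 9, 10] impose regularity conditions near the true parameter. The bounds of [11] for the potentials of the entropy model depend on the algebraic connectivity of the table.

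Our proofs express $\Lambda$ through point probabilities of the sufficient statistic, as in the saddlepoint formula [12]. These probabilities are bounded by Fourier analysis in the manner of [13] and compared with a Gaussian determinant of the kind used in [14]. The determinant occurs in both the numerator and the denominator, so the conditioning of the model cancels.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We do not optimize them.

## 2. A bound based on the integrality of the margins

Let $E$ be a finite set of cells. Each cell has a weight $\mu_e>0$, an integer vector $v_e\in\mathbb Z^m$ ($m\ge1$) and a real cost $T_e$. Consider the distributions

$$p_e\propto\mu_e\exp\big(\langle\theta,v_e\rangle-\beta T_e\big),\qquad \theta\in\mathbb R^m,\ \beta\in\mathbb R. \tag{1}$$

A known $\beta$ is covered by moving $\exp(-\beta T_e)$ into $\mu_e$ and putting $T=0$. The *entropy model* is the case

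$$E\subseteq\{1,\dots,n\}^2,\qquad m=2n,\qquad v_{(i,j)}=\delta_i-\delta_{n+j},$$

where the $\delta_i$ are the coordinate vectors. Here $p_{ij}$ is the share of residents who live in district $i$ and work in district $j$.

Draw $N$ respondents independently from a distribution $p$ of the form (1), and let $X_e$ be the number in cell $e$. Put

$$a=Np,\qquad S=\sum_eX_ev_e,\qquad s=\mathbb ES,$$

$$D(q\|a)=\sum_ea_eh(q_e/a_e),\qquad h(z)=z\ln z-z+1 .$$

We use the following standard facts [15, Ch. 3]. The likelihood has a unique maximizer $\hat p$ in the closure of the family (1), and $\hat q=N\hat p$ satisfies

$$\sum_e\hat q_ev_e=S,\qquad \Lambda:=\sum_eX_e\ln\frac{\hat q_e}{a_e}=D(\hat q\|a)=N\,\mathrm{KL}(\hat p\|p). \tag{2}$$

In the entropy model with known $\beta$, the matrix $\hat q$ is obtained by balancing the weights to the observed row and column totals.

**Theorem 1.** *Let $k_1,\dots,k_m$ be positive integers with $\sum_j|v_{e,j}|/k_j\le1$ for all $e$, and put $K=\sum_j\ln(1+k_j)$. For every $p$ of the form (1), every $N\ge1$ and every $\sigma\in(0,1)$,*

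$$P\big(\Lambda>CK+4\ln\sigma^{-1}\big)\le\sigma .$$

*In particular, if $\|v_e\|_1\le k$ for all $e$, where $k$ is a positive integer, one can take $K=m\ln(k+1)$.*

**Proof.** We may assume that some $w\in\{0,1\}^m$ satisfies $\langle w,v_e\rangle=1$ for all $e$. In the entropy model, $w$ is the indicator of the first $n$ coordinates. In general, append a coordinate equal to 1, give it the scale $k_{m+1}=2$, and double the other $k_j$. The model is unchanged, and $K$ grows by a factor of at most 4. Note that $m\le K/\ln2$.

For $q\ge0$ put $H_q=\sum_eq_ev_ev_e^{\top}$, and let

$$H=H_a,\qquad\Gamma=(I+H)^{-1},\qquad r=\operatorname{tr}\Gamma,\qquad Q(y)=\langle y-s,\Gamma(y-s)\rangle .$$

The matrix with entries $\sqrt{a_ea_f}\,\langle v_e,\Gamma v_f\rangle$ has the same nonzero eigenvalues as $\Gamma H$. Hence

$$0\preceq\big(\sqrt{a_ea_f}\,\langle v_e,\Gamma v_f\rangle\big)_{e,f}\preceq I. \tag{3}$$

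Let $P_q(y)$ be the probability that $\sum_eX_ev_e=y$ when the $X_e$ are independent Poisson variables with means $q_e$. The actual law of $S$ is $P_a(y)/\pi_N$ on the hyperplane $\langle w,y\rangle=N$, where $\pi_N=N^N\mathrm e^{-N}/N!\ge1/(3\sqrt N)$.

*Step 1: removing the real statistic.* Both $\hat q$ and $a$ have total mass $N$, so $\Lambda$ is also the Poisson log-likelihood ratio. Factor each likelihood into the probability of $S$ and the conditional probability of $X$ given $S$.

Within (1), the conditional law does not depend on $\theta$. It forms a one-parameter exponential family with statistic $\sum_eX_eT_e$. Let $\Lambda'\ge0$ be the supremum over $\beta$ of the conditional log-likelihood ratio. It is the conditional Cramér transform of this statistic at its observed value, so the two one-sided Chernoff bounds apply to it. Since $\hat p$ is a limit of points of (1), we obtain

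$$\Lambda\le\ln P_{\hat q}(S)-\ln P_a(S)+\Lambda',\qquad P(\Lambda'>t)\le2\mathrm e^{-t}. \tag{4}$$

*Step 2: point probabilities are small.* Fourier inversion gives

$$P_q(y)\le Z(q):=\frac1{(2\pi)^m}\int_{[0,2\pi]^m}\mathrm e^{-\psi_q(\varphi)}d\varphi,\qquad\psi_q(\varphi)=\sum_eq_e\big(1-\cos\langle\varphi,v_e\rangle\big). \tag{5}$$

Split the cube into $\prod_j(2k_j)$ closed boxes with sides $\pi/k_j$. In one box let $\varphi_0$ minimize $\psi_q$, and write $z=\varphi-\varphi_0$. Since $\sqrt{\psi_q}$ is even and subadditive, $\psi_q(z)\le4\psi_q(\varphi)$. Also $|\langle z,v_e\rangle|\le\pi$ and $|z|^2\le\pi^2m$. The inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ now gives

$$\psi_q(\varphi)\ge\frac{\langle z,(I+H_q)z\rangle}{2\pi^2}-\frac m2 .$$

Integrating and summing over the boxes, we get $Z(q)\le C^m\mathrm e^K\det(I+H_q)^{-1/2}$.

Suppose that $D(q\|a)\le t$, where $t\ge m$. Put $b_e=a_e\mathbf 1\{q_e<a_e/2\}$. Then $H\preceq2H_q+H_b$, and $\sum_eb_e\le7t$ because $h(1/2)>1/7$. With $\kappa=\operatorname{diag}(k_j)$ we have $\operatorname{tr}(\kappa^{-1}H_b\kappa^{-1})\le7t$. Therefore

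$$\det(I+H_b)\le\det(\kappa^2+H_b)\le\mathrm e^{2K}(1+7t/m)^m .$$

For positive semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. We conclude that

$$\max_yP_q(y)\le(Ct/m)^{m/2}\,\mathrm e^{2K}\det(I+H)^{-1/2}\quad\text{if }D(q\|a)\le t . \tag{6}$$

*Step 3: a Gaussian sum.* For every integer $M$ and every $0<\gamma\le1$,

$$\sum_{y\in\mathbb Z^m:\ \langle w,y\rangle=M}\mathrm e^{-\gamma Q(y)/2}\le\mathrm e^{r/6}(2\pi/\gamma)^{m/2}\det(I+H)^{1/2}N^{-1/2}. \tag{7}$$

Indeed, the lattice $\mathbb Z^m\cap w^\perp$ has a basis consisting of the $\delta_j$ with $w_j=0$ and the differences of consecutive $\delta_j$ with $w_j=1$. Let $U$ be uniform on the centred parallelepiped of this basis, which has volume $|w|$. Its covariance is at most $I/3$, so $\mathbb EQ(y+U)\le Q(y)+r/3$.

By Jensen's inequality, the sum in (7) is at most $\mathrm e^{r/6}|w|^{-1}\int\mathrm e^{-\gamma Q/2}$, with the integral taken over the hyperplane. This equals $\mathrm e^{r/6}(2\pi/\gamma)^{m/2}\det(I+H)^{1/2}$ times the density at $M$ of $\langle w,G\rangle$, where $G\sim\mathcal N(s,(I+H)/\gamma)$. The variance of $\langle w,G\rangle$ is at least $\langle w,Hw\rangle=N$, which proves (7).

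*Step 4: few values of $S$ are relevant.* For $t\ge m$ let $Y_t$ be the set of values that $S$ takes on the event $\Lambda\le t$. We claim that

$$|Y_t|\le(Ct/m)^{3m/2}\,\mathrm e^K\det(I+H)^{1/2}N^{-1/2}. \tag{8}$$

By (2), $S-s=\sum_e(\hat q_e-a_e)v_e=z'+z''$, where $z'$ collects the cells with $\hat q_e\le2a_e$. We have $(x-1)^2\le3h(x)$ for $0\le x\le2$, and $x-1\le3h(x)$ for $x\ge2$. Together with (3), this gives

$$\langle z',\Gamma z'\rangle\le3t,\qquad\sum_j|z''_j|/k_j\le3t .$$

Round $z''$ towards zero to an integer vector $z$. To specify $z$, choose the sign of each $z_j$, its remainder modulo $k_j$, and the quotients, whose sum is at most $3t$. There are at most $(Ct/m)^m\mathrm e^K$ choices.

For a fixed $z$, the integer point $S-z$ lies in a fixed hyperplane $\langle w,y\rangle=M$ and satisfies $Q(S-z)\le6t+2m\le8t$. Counting such points by (7) with $\gamma=m/t$, and using $r\le m$, gives (8).

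*Step 5: conclusion.* Let $t\ge m$. If $t<\Lambda\le2t$ and $\Lambda'\le t/2$, then $S\in Y_{2t}$. By (4), also $P_a(S)\le\mathrm e^{-t/2}P_{\hat q}(S)$. Multiply (6) by (8), both taken at $2t$, and divide by $\pi_N$. The determinants and the powers of $N$ cancel, leaving

$$P(t<\Lambda\le2t)\le\mathrm e^{-t/2}\big(2+(Ct/m)^{2m}\mathrm e^{3K}\big).$$

If $t\ge C_0K$ with $C_0$ large enough, the right side is at most $\mathrm e^{-t/3}$. Summing over $t,2t,4t,\dots$ gives $P(\Lambda>t)\le\mathrm e^{-t/4}$. ●

**Corollary.** *In the entropy model, with $\beta$ known or unknown, a survey of $N\ge C(n+\ln\sigma^{-1})/\varepsilon^2$ respondents gives $\|\hat p-p\|_1\le\varepsilon$ with probability at least $1-\sigma$. Suppose that all $n^2$ pairs are allowed, $n\ge2$ and $\varepsilon,\sigma\le c$. Then, whatever the cost matrix, no estimator has this guarantee over the whole model with $N<c(n+\ln\sigma^{-1})/\varepsilon^2$.*

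**Proof.** The first claim follows from Theorem 1 with $k=2$ and Pinsker's inequality.

For the second, fix $\beta$ and the destination potentials. The law of the destination given the origin is then known, and the law of the origin is an arbitrary positive probability vector. The $\ell_1$-distance between two such matrices equals the distance between their origin laws. The problem therefore contains that of learning a distribution on $n$ points, whose sample complexity has order $(n+\ln\sigma^{-1})/\varepsilon^2$ [16]. ●

**Remark 1.** The same $\ell_1$ rate is available for minimum distance estimators by Vapnik–Chervonenkis theory [17]. Theorem 1 establishes it for the estimator used in practice, and in the stronger Kullback–Leibler loss. It also shows that likelihood-ratio confidence sets with threshold $CK+4\ln\sigma^{-1}$ are valid for all $N$.

**Remark 2.** Theorem 1 covers several richer models.

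- For chains of $k$ stops with an arbitrary cost for each chain (compare [1, Remark 5]), it gives $K=kn\ln(k+1)$, although the table has $n^k$ cells.
- For a hierarchical log-linear model with $k$ fitted margins and $m$ marginal cells in total, it gives $K=m\ln(k+1)$.
- For the entropy model with $l$ further integer cost components bounded by $B$ in absolute value, it gives $K=2n\ln5+l\ln(1+2lB)$.

**Remark 3.** The theorem allows one unrestricted real statistic, and two cannot be allowed. Take the uniform law on $M$ points of a parabola, with their two coordinates as statistics. For $N=1$ the fit is a point mass, so $\Lambda=\ln M$.

## 3. A lower bound based on coin weighing

With 0/1 statistics one might expect the factor $\ln(k+1)$ to be an artefact of the proof. To show that it is not, we construct a model in which the margins determine much of the sample, even among real nonnegative tables. The link between such uniqueness and convex position is as in [18]. We combine Lindström's coin-weighing functions [19] with the peeling argument used for invertible Bloom tables [20].

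**Theorem 2.** *For all integers $m\ge2$ and $1\le k\le m$ there are a model (1) with $T=0$, $v_e\in\{0,1\}^m$ and $\|v_e\|_1\le k$, a distribution $p$ in it, and a sample size $N$, such that*

$$P\big(\Lambda\ge c\,m\ln(k+1)\big)\ge1/2 .$$

**Proof.** If $k<147\cdot2^{24}$, take the saturated model on $m$ cells, the uniform $p$, and $N=\lfloor m/2\rfloor$. Then $\Lambda\ge N\ln2$ for every sample. Otherwise let $\ell\ge24$ be the largest multiple of 8 with $147\cdot2^\ell\le k$.

*Step 1: storing integers in 0/1 vectors.* Let $\alpha\subseteq\{1,\dots,\ell\}$ be nonempty, and let $0\le j\le2^{|\alpha|-1}$ be an integer. Choose $j$ subsets of $\alpha$ of even size. For $\omega\subseteq\{1,\dots,\ell\}$, put $f_{\alpha,j}(\omega)=1$ if $\omega\cap\alpha$ is one of them, and $f_{\alpha,j}(\omega)=0$ otherwise. The linear functionals $\Phi_\gamma(f)=2^{|\gamma|-\ell}\sum_\omega(-1)^{|\omega\cap\gamma|}f(\omega)$ satisfy

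$$\Phi_\alpha(f_{\alpha,j})=j,\qquad\Phi_\gamma(f_{\alpha,j})=0\quad\text{if }\gamma\not\subseteq\alpha. \tag{9}$$

*Step 2: the model.* For $\ell/2\le i\le3\ell/4$, *layer* $i$ consists of the triples $e=(\alpha_1,\alpha_2,\alpha_3)$ of $i$-element subsets. Write $M_i=\binom\ell i$ and $M=\sum_iM_i$. Then $M_i\ge2^{\ell/2}$ and $M\ge2^{\ell-2}$.

Cut the $3\ell$ bits describing $e$ into 24 digits $j_1(e),\dots,j_{24}(e)$, each less than $2^{\ell/8}$, and put

$$\phi(e)=(1,j_1,\dots,j_{24},j_1^2,\dots,j_{24}^2)\in\mathbb Z^{49}.$$

Let $v_e\in\{0,1\}^{147\cdot2^\ell}$ be the concatenation of the vectors $f_{\alpha_\nu,\phi_u(e)}$ for $\nu\le3$ and $u\le49$.

Take $b=\lfloor m/(147\cdot2^\ell)\rfloor$ copies of this system on disjoint sets of coordinates, and fill the remaining coordinates with zeros. Give each cell of layer $i$ probability $M_i^{-2}/(bM)$, and let $N=b\lfloor M/8\rfloor$. Then $N\ge cm$ and $a_e\le2^{-\ell}$. Layer $i$ of one copy receives on average at most $M_i/8$ respondents.

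*Step 3: decoding.* A *block* is the set of cells of one layer of one copy with a prescribed value of $\alpha_\nu$, for one $\nu$. Call a copy *good* if every nonempty set of its observed cells meets some block in exactly one cell. We show that $\hat q=X$ on a good copy.

Proceed from the top layer down. If $\hat q=X$ on all higher layers, then (2) and (9) give

$$\sum_{e\in B}(\hat q_e-X_e)\phi(e)=0$$

for every block $B$ of the current layer. Discard the cells where $\hat q_e=X_e$ is already known. If observed cells remain in the layer, some block contains exactly one of them, say $e_0$. The function $\sum_u(j_u(e)-j_u(e_0))^2$ is linear in $\phi(e)$. So its sum with weights $\hat q_e\ge0$ over the remaining cells of this block is zero.

Thus $\hat q$ vanishes on the other remaining cells of the block, and the first coordinate of $\phi$ gives $\hat q_{e_0}=X_{e_0}$. Repeat until no observed cell remains. The first coordinate of $\phi$ then forces $\hat q=0$ on the rest of the layer.

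*Step 4: most copies are good.* In a bad copy, some layer $i$ contains $t\ge2$ respondents who take at most $t/2$ values in each of the three positions. Put $x=\mathrm et/(2M_i)$. For one position the probability of this is at most $\min(1,x^{t/2})$, by a union bound over the sets of values. A union bound over the respondents shows that layer $i$ fails with probability at most

$$\sum_{t\ge2}\Big(\frac{\mathrm eM_i}{8t}\Big)^t\min(1,x^{3t/2})=\sum_{t\ge2}\Big(\frac{\mathrm e^2}{16}\min(x^{-1},x^{1/2})\Big)^t\le\sum_{t\ge2}2^{-t}\frac{\mathrm et}{2M_i}\le\frac3{M_i}.$$

A copy is therefore bad with probability at most $3\ell\,2^{-\ell/2}\le1/32$.

The number of respondents in one copy has second moment at most $2(N/b)^2$. By the Cauchy–Schwarz inequality, bad copies contain on average at most $N/4$ respondents. So with probability at least $1/2$, good copies contain at least $N/2$ respondents. All terms of $D(\hat q\|a)$ are nonnegative, and on this event the observed cells of good copies give

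$$\Lambda\ge\tfrac N2(\ell\ln2-1)\ge c\,m\ln(k+1).\qquad●$$

## 4. An expansion based on the electrical network of correspondences

We return to the entropy model, so that $m=2n$. The information matrix $H$ is now the Laplacian of the bipartite network whose conductances are the expected counts $a_{ij}$. The quadratic form $Q(S)$ is a regularized score statistic. Let $\lambda_1,\dots,\lambda_{2n}$ be the eigenvalues of $H$, and put

$$\Delta=\sum_i\frac1{1+\lambda_i}+\ln(2n)\cdot\#\{i:\lambda_i\le1\}.$$

The first sum is $r$. Since $H$ is singular, $\Delta\ge r\ge1$. Define the one-step estimator by

$$\tilde\theta=\Gamma(S-s),\qquad u_e=\langle\tilde\theta,v_e\rangle,\qquad\tilde q_e=a_e\exp(u_e).$$

**Theorem 3.** *Let $p$ belong to the entropy model, with any set of allowed pairs and any costs, and with $\beta$ known or unknown. For every $N\ge1$,*

$$\mathbb E\,|2\Lambda-Q(S)|\le C\Delta,\qquad\mathbb E\,D(\hat q\|\tilde q)\le C\Delta .$$

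*Along any sequence of such problems with $n\to\infty$ and $\Delta=o(\sqrt n)$,*

$$\frac{2\Lambda-2n}{2\sqrt n}\ \Rightarrow\ \mathcal N(0,1).$$

**Proof.** *Step 1: electrical estimates.* Let $q$ be any positive conductances. Put $\Gamma^q=(I+H_q)^{-1}$, $g^q_{ef}=\langle v_e,\Gamma^qv_f\rangle$ and $R^q_e=g^q_{ee}\le2$. We omit the superscript when $q=a$.

If a vector $x$ has a positive maximum at a vertex, then $(I+H_q)x$ is positive there. The analogous statement holds at a negative minimum. Applied to $\Gamma^q\delta_i$, this gives $0\le\Gamma^q_{ij}\le\Gamma^q_{ii}\le1$. Applied to $\Gamma^qv_e$, whose coordinates sum to zero, it shows that the extreme values occur at the ends of $e$. Using also $\Gamma^qH_q\Gamma^q\preceq\Gamma^q$ and $(R^q_e)^2\le2|\Gamma^qv_e|^2$, we obtain

$$|g^q_{ef}|\le R^q_e,\qquad\sum_fq_f(g^q_{ef})^2\le R^q_e,\qquad\sum_eq_e(R^q_e)^2\le2\operatorname{tr}\Gamma^q. \tag{10}$$

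By the Cauchy–Binet formula, $\det(I+H_q)$ is a polynomial in $q$ with nonnegative coefficients. Its logarithm is therefore convex in $\ln q$, and for positive $q'$,

$$\ln\det(I+H_{q'})\ge\ln\det(I+H_q)+\sum_eq_eR^q_e\ln(q'_e/q_e). \tag{11}$$

*Step 2: the Fourier bound with the exact Gaussian constant.* We show that

$$\ln Z(q)\le-\tfrac12\ln\det\big(2\pi(I+H_q)\big)+C\Delta\quad\text{if }q\ge a/100. \tag{12}$$

Write $\rho=\operatorname{tr}\Gamma^q\le100r$, and let $\operatorname{Ent}$ denote differential entropy. Let $\varphi$ have density proportional to $\exp(-\psi_q)$ on $[0,2\pi)^m$. Then

$$\ln Z(q)=\operatorname{Ent}\varphi-m\ln2\pi-\mathbb E\psi_q(\varphi).$$

Take an independent $\xi\sim\mathcal N(0,\Gamma^q)$, and define $\zeta\in\mathbb C^m$ by $\zeta_j=\exp(\xi_j-\Gamma^q_{jj}/2+\mathrm i\varphi_j)$. The Jacobian of this map is $\prod_j|\zeta_j|^2$, so

$$\operatorname{Ent}\zeta=\operatorname{Ent}\varphi+\tfrac m2\ln(2\pi\mathrm e)-\tfrac12\ln\det(I+H_q)-\rho .$$

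For an edge $e$ with ends $i,j$, put $\tau_e=\max(\Gamma^q_{ii},\Gamma^q_{jj})$. Since $\Gamma^q_{ij}\le\min(\Gamma^q_{ii},\Gamma^q_{jj})$,

$$\begin{aligned}\mathbb E|\zeta_i-\zeta_j|^2&=\mathrm e^{\Gamma^q_{ii}}+\mathrm e^{\Gamma^q_{jj}}-2\mathrm e^{\Gamma^q_{ij}}\,\mathbb E\cos(\varphi_i-\varphi_j)\\&\le\mathrm e^{\tau_e}\Big(R^q_e+2\,\mathbb E\big(1-\cos(\varphi_i-\varphi_j)\big)\Big).\end{aligned}$$

Let $q'_e=q_e\exp(-\tau_e)$ and $A=H_{q'}+I/m$. We have $\sum_eq_eR_e^q\le m$ and $\mathbb E|\zeta_j|^2\le3$. The Gibbs inequality on $\mathbb R^{2m}$ gives

$$\operatorname{Ent}\zeta\le m\ln2\pi-\ln\det A+\tfrac12\mathbb E\,\zeta^*A\zeta\le m\ln2\pi-\ln\det A+\tfrac m2+\mathbb E\psi_q(\varphi)+\tfrac32 .$$

Combining the three entropy relations,

$$\ln Z(q)\le-\tfrac12\ln\det\big(2\pi(I+H_q)\big)+\ln\frac{\det(I+H_q)}{\det A}+\rho+\tfrac32 .$$

It remains to bound the ratio of determinants. By (11),

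$$\ln\det(I+H_q)-\ln\det(I+H_{q'})\le\sum_eq_eR^q_e\tau_e .$$

Here $\tau_e\le\min(\Gamma^q_{ii},\Gamma^q_{jj})+R^q_e$, and by (10) the second term contributes at most $2\rho$. For a vertex set $V$, the sum of $q_eR^q_e$ over the edges inside $V$ is at most $|V|$. This holds because their Laplacian has rank at most $|V|$ and is dominated by $(\Gamma^q)^{-1}$. Apply this to $V=\{i:\Gamma^q_{ii}>t\}$ and integrate over $t>0$. The first term then contributes at most $\rho$.

Finally, the ordered eigenvalues of $H_{q'}$ satisfy $\lambda'_i\ge\lambda_i/300$. Hence

$$\ln\frac{\det(I+H_{q'})}{\det A}=\sum_i\ln\frac{\lambda'_i+1}{\lambda'_i+1/m}\le\sum_i\min\Big(\ln m,\frac{300}{\lambda_i}\Big)\le C\Delta .$$

This proves (12).

*Step 3: the one-step estimator.* Put

$$\chi(u)=\mathrm e^u-1-u-u^2/2,\qquad F=\sum_ea_e\chi(u_e),\qquad\mathcal D=D(\hat q\|\tilde q)\ge0 .$$

By (2), $\mathcal D=\Lambda-\langle\tilde\theta,S\rangle+\sum_ea_e(\exp(u_e)-1)$. Also $Q(S)=\langle\tilde\theta,S-s\rangle=\sum_ea_eu_e^2+|\tilde\theta|^2$. These give the identity

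$$\Lambda=\tfrac12Q(S)+\tfrac12|\tilde\theta|^2-F+\mathcal D. \tag{13}$$

Since $\operatorname{Cov}S\preceq H$, we have $\mathbb E|\tilde\theta|^2\le r$. We next show that $\mathbb E|F|\le Cr$.

By (10), $u_e$ is a sum of independent centred terms bounded by $2R_e$, with total variance at most $R_e$. By Bennett's bound [21], each fixed exponential moment of $|u_e|/\sqrt{R_e}$ is bounded by an absolute constant. Moreover $|\mathbb Eu_e^3|\le2R_e^2$. Since $|\chi(u)-u^3/6|\le u^4\exp|u|$, it follows from (10) that

$$|\mathbb EF|\le Cr,\qquad\sum_ea_e\mathbb Eu_e^4\le Cr. \tag{14}$$

For the variance, let $u'_e$ be $u_e$ computed after deleting the last respondent from $S$, with $s$ unchanged. If that respondent is in cell $f$, then $u_e=u'_e+g_{ef}$. The Efron–Stein inequality [21] gives

$$\operatorname{Var}F\le\mathbb E\sum_fa_f\Big(\sum_ea_e\big[\chi(u'_e+g_{ef})-\chi(u'_e)\big]\Big)^2 .$$

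The bracket differs from $g_{ef}\chi'(u'_e)$ by at most $g_{ef}^2B_e$, where $B_e=\max_{|z|\le R_e}|\chi''(u'_e+z)|$. Bound the linear part by (3), and the remainder by the Cauchy–Schwarz inequality and (10):

$$\operatorname{Var}F\le2\sum_ea_e\mathbb E\chi'(u'_e)^2+4\sum_ea_eR_e\mathbb EB_e^2 .$$

As $|u'_e-u_e|\le R_e$, the moment bounds give $\mathbb E\chi'(u'_e)^2\le CR_e^2$ and $\mathbb EB_e^2\le CR_e$. So $\operatorname{Var}F\le Cr$. Since $r\ge1$, we get $\mathbb E|F|\le Cr$.

*Step 4: bounding $\mathcal D$.* Apply the Gibbs inequality to the law $P_a(y)/\pi_N$ of $S$, and use (7) with $\gamma=1$:

$$-\mathbb E\ln P_a(S)\le\tfrac12\mathbb EQ(S)+\tfrac12\ln\det\big(2\pi(I+H)\big)+Cr .$$

Put $\bar q_e=\max(\hat q_e,a_e/100)$. By (5), $\ln P_{\hat q}(S)\le\ln Z(\bar q)+2\sum_e(\bar q_e-\hat q_e)$. Bound $Z(\bar q)$ by (12), compare $H_{\bar q}$ with $H$ by (11), and substitute into (4). The determinants cancel. Since $\mathbb Eu_e=0$ and $\mathbb E\Lambda'\le2$,

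$$\mathbb E\Lambda\le\tfrac12\mathbb EQ(S)+C\Delta+\sum_e\mathbb EJ_e,\qquad J_e=2(\bar q_e-\hat q_e)+\tfrac12a_eR_e\ln\frac{\tilde q_e}{\bar q_e}. \tag{15}$$

Let $\mathcal D_e=\tilde q_eh(z_e)$, where $z_e=\hat q_e/\tilde q_e$. We claim that

$$J_e\le\tfrac12\mathcal D_e+Ca_e(R_e^2+u_e^4). \tag{16}$$

If $|u_e|>1$, then $J_e\le a_e(1+|u_e|+\ln100)\le Ca_eu_e^4$.

Now let $|u_e|\le1$. The first term of $J_e$ vanishes unless $\hat q_e<a_e/100$. In that case $z_e<0.03$ and $\mathcal D_e\ge a_e/4$, so this term is at most $\mathcal D_e/4$. For the second term, $\bar q_e/\tilde q_e\ge\max(z_e,1/300)$. Hence $\ln(\tilde q_e/\bar q_e)\le300(1-z_e)_+\le C\sqrt{h(z_e)}$. The second term is thus at most $CR_e\sqrt{a_e\mathcal D_e}\le\mathcal D_e/4+Ca_eR_e^2$. This proves (16).

Relations (10) and (13)–(16) give $\mathbb E\mathcal D\le\frac12\mathbb E\mathcal D+C\Delta$. The sample space is finite, so $\mathbb E\mathcal D\le C\Delta$. Then (13) gives $\mathbb E|2\Lambda-Q(S)|\le C\Delta$.

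*Step 5: the normal limit.* It suffices to treat $Q(S)$. Since $\operatorname{tr}H=2N$, we have $r\ge m^2/(m+2N)$, so $N\to\infty$. Let $f_t$ be the cell of respondent $t$, and put

$$\eta_t=\Gamma^{1/2}(v_{f_t}-s/N),\qquad W_t=\sum_{j\le t}\eta_j,\qquad\Sigma=N\operatorname{Cov}\eta_1=\Gamma^{1/2}(H-ss^\top/N)\Gamma^{1/2}.$$

Then $0\preceq\Sigma\preceq I$, and both $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ equal $m-O(r)$. By (10), $N\mathbb E|\eta_1|^4\le Cr$. Write

$$Q(S)=\sum_t|\eta_t|^2+\sum_t2\langle W_{t-1},\eta_t\rangle .$$

The first sum has mean $m-O(r)$ and variance at most $Cr$.

The second sum is a martingale, whose conditional variances add up to $\frac4N\sum_t\langle W_{t-1},\Sigma W_{t-1}\rangle$. This has mean $2(1-1/N)\operatorname{tr}\Sigma^2\sim4n$. Its standard deviation is $O(\sqrt n)$, because each quadratic form has variance at most $2\operatorname{tr}\Sigma^4+N\mathbb E|\eta_1|^4$. By conditional Jensen's inequality and (14), the fourth moments of the increments add up to at most $C\sum_fa_f\mathbb Eu_f^4\le Cr=o(n^2)$. The martingale central limit theorem [22, Corollary 3.1] completes the proof. ●

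**Remark 4.** Suppose that $p_{ij}\ge\delta/n^2$ for all pairs, with $\delta>0$ fixed, and that $N\ge2n/\delta$. Then $\Delta=O(\ln n+n^2/N)$, and the normal limit holds once $N\gg n^{3/2}$. This is the scale found by Portnoy [10] under his moment conditions. Theorem 3 also permits $o(\sqrt n/\ln n)$ arbitrarily small eigenvalues. These arise from nearly empty districts and nearly isolated towns, where the fitted potentials need not be finite.

**Remark 5.** The order $n^2/N$ cannot be improved. Take zero costs and the uniform $p$, and let $n\to\infty$ and $\nu=N/n\to\infty$. Then $\Lambda$ is the sum of $\nu h(B/\nu)$ over the $2n$ observed margins $B\sim\mathrm{Bin}(N,1/n)$. The expansion $h(1+x)=x^2/2-x^3/6+x^4/12-x^5/20+O(x^6)$, valid for all $x\ge-1$, gives

$$\mathbb E\,2\Lambda=2n-2+(1+o(1))\frac{n^2}{3N},$$

whereas $\mathbb EQ(S)\le2n-2$. So the bias of the $\chi^2$ approximation is negligible on the scale $\sqrt n$ only if $N\gg n^{3/2}$.

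The proof of (12) uses the network structure in an essential way. We do not know whether an expansion like Theorem 3 holds for all the models of Theorem 1, and in particular for chains of three or more stops.

## LIST OF CITED LITERATURE

1. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary interpretations of entropy model for correspondence matrix calculation // e-print, 2015. arXiv:1508.01077
2. *Wilson A.G.* Entropy in urban and regional modelling. London: Pion, 1970.
3. *Sen A.* Maximum likelihood estimation of gravity model parameters // J. Regional Sci. 1986. V. 26. P. 461–474.
4. *Spokoiny V.* Parametric estimation. Finite sample theory // Ann. Statist. 2012. V. 40. P. 2877–2909.
5. *Wilks S.S.* The large-sample distribution of the likelihood ratio for testing composite hypotheses // Ann. Math. Statist. 1938. V. 9. P. 60–62.
6. *Mardia J., Jiao J., Tánczos E., Nowak R.D., Weissman T.* Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types // Inf. Inference. 2020. V. 9. P. 813–850.
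7. *Agrawal R.* Finite-sample concentration of the multinomial in relative entropy // IEEE Trans. Inform. Theory. 2020. V. 66. P. 6297–6302.
8. *Chardon H., Pathak R., Zhivotovskiy N.* Beyond modern asymptotics for log-likelihood ratios in logistic regression // e-print, 2026.
9. *Haberman S.J.* Log-linear models and frequency tables with small expected cell counts // Ann. Statist. 1977. V. 5. P. 1148–1169.
10. *Portnoy S.* Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity // Ann. Statist. 1988. V. 16. P. 356–366.
11. *Chang S., Koehler F., Qu Z., Leskovec J., Ugander J.* Inferring dynamic networks from marginals with iterative proportional fitting // e-print, 2024. arXiv:2402.18697
12. *Barndorff-Nielsen O.* On a formula for the distribution of the maximum likelihood estimator // Biometrika. 1983. V. 70. P. 343–365.
13. *Halász G.* Estimates for the concentration function of combinatorial number theory and probability // Period. Math. Hungar. 1977. V. 8. P. 197–211.
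14. *Barvinok A., Hartigan J.A.* Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes // Adv. Appl. Math. 2010. V. 45. P. 252–289. arXiv:0903.5223
15. *Csiszár I., Shields P.C.* Information theory and statistics: a tutorial. Now Publishers, 2004.
16. *Canonne C.L.* A short note on learning discrete distributions // e-print, 2020. arXiv:2002.11457
17. *Devroye L., Lugosi G.* Combinatorial methods in density estimation. Springer, 2001.
18. *Donoho D.L., Tanner J.* Sparse nonnegative solution of underdetermined linear equations by linear programming // Proc. Natl. Acad. Sci. USA. 2005. V. 102. P. 9446–9451.
19. *Lindström B.* On a combinatorial problem in number theory // Canad. Math. Bull. 1965. V. 8. P. 477–490.
20. *Goodrich M.T., Mitzenmacher M.* Invertible Bloom lookup tables // Proc. 49th Allerton Conference. 2011. P. 792–799.
21. *Boucheron S., Lugosi G., Massart P.* Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press, 2013.
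22. *Hall P., Heyde C.C.* Martingale limit theory and its application. Academic Press, 1980.
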